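# Limits to the stability of entropies generating a given distribution

Claude

*Autonomous unpublished manuscript*

Abe, Kaniadakis, and Scarfone gave a sufficient condition for Lesche stability of the trace-form entropy that is maximized, under ordinary expectation constraints, by a given continuous, strictly decreasing distribution $f$. We determine how much can be gained by admitting all continuous entropies with the same maximizers, whatever their functional form. Their condition, read with an upper limit, is shown to be necessary for any such entropy to be stable, even if the maximum entropy principle holds only asymptotically and only for three-level systems. In particular, no stable entropy yields Zipf's law under these constraints. When the condition holds, their continuity bound is optimal, up to a factor depending on $f$ and a finite-size term, among entropies with exactly these maximizers. For tails $t^{-1/\kappa}$ with $0<\kappa<1$, the best asymptotic Hölder constant in the thermodynamic limit is $\sin(\pi\kappa)/(\pi\kappa)$ times that of the trace-form entropy. An optimal expansible entropy is also found, and it is strictly more stable than the trace-form one.

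PACS numbers: 05.20.-y, 02.50.-r, 89.70.Cf

# I. INTRODUCTION

An observed distribution does not determine the entropy behind it. The Tsallis and Rényi entropies, for instance, are increasing functions of each other and have the same maximizers. One way of choosing among such measures is Lesche's requirement [1] that a small error in the probabilities produce a small relative error in the entropy, uniformly in the number $W$ of states. The Tsallis entropy meets this requirement, and the Rényi entropy does not [1,2]. Stability can therefore be gained or lost without any change in the distribution. This raises the question of how stable an entropy can be once its maximizers are prescribed.

Abe [3] associated a trace-form entropy $S$ with each integrable distribution $f$. Abe, Kaniadakis, and Scarfone [4] bounded the relative change of $S$ under a perturbation of size $\delta$ by an explicit quantity $B(\delta,W)$, and so obtained a sufficient condition for stability. A corresponding bound was found by Naudts [5]. It has since been shown that concave trace-form entropies can be unstable [6], and their stability has been characterized through a scaling function, where that function exists [7]. Hanson and Datta [8] found the exact modulus of continuity of $S$ and of its increasing concave functions. These results concern entropies of a specified form. They leave open whether another entropy with the same maximizers can be stable when $S$ is not, or more stable when it is.

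Here we derive lower bounds for all continuous entropies, without assuming trace form, concavity, or differentiability. The constraints are always normalization and the ordinary expectation value of an arbitrary observable. In Sec. III we show that a stable entropy for $f$ exists if and only if the tail integral of $f$ is $O(tf(t))$, and that this is equivalent to the criterion of Ref. [4] read with an upper limit in $W$. In Sec. IV we show that, in this case, every entropy with exactly the prescribed maximizers has modulus at least a constant times $\min\{B(\delta,W),W\delta\}$ for $W\ge3$. In Sec. V we find the best constants for integrable power-law tails, in the limit $W\to\infty$ followed by $\delta\to0$. Neither the $\kappa$-entropy nor the quantum-group entropy attains them.

# II. ENTROPIES GENERATING A DISTRIBUTION

Let $f$ be a continuous, strictly decreasing function from $(t_{\min},t_{\max})$ onto $(0,1)$, with $t_{\min}$ finite and $t_{\max}\le\infty$. A shift of $t$ is absorbed by the multiplier $\alpha$ in $p_i=f(\alpha+\beta Q_i)$, so we put $t_{\min}=0$. We write $h=f^{-1}$ and

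$$g(x)=\int_0^x dy\,h(y),\qquad\text{so that}\qquad g(f(t))=tf(t)+\int_t^{t_{\max}}dt'\,f(t').\tag{1}$$

If $f$ is integrable, then $g$ is finite, increasing, and strictly concave. The entropy of Refs. [3,4] is then

$$S[p]=T[p]-g(1),\qquad T[p]=\sum_{i=1}^W g(p_i).\tag{2}$$

Let $u_m$ denote the uniform distribution on the first $m$ states. The numbers $T_m=T[u_m]=mg(1/m)$ increase strictly with $m$.

By an *entropy* $\Sigma$ we mean any family of continuous functions of $p=(p_1,\dots,p_W)$, one for each $W\ge2$, which vanish at the completely ordered states and take a positive maximum $\Sigma_{\max}$ at $u_W$. It is *expansible* if appending a state of probability zero does not change its value. We put

$$\omega_\Sigma(\delta,W)=\max_{\|p-p'\|_1\le\delta}\frac{|\Sigma[p]-\Sigma[p']|}{\Sigma_{\max}},\qquad \bar\omega_\Sigma(\delta)=\limsup_{W\to\infty}\omega_\Sigma(\delta,W).\tag{3}$$

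Lesche stability means that $\sup_W\omega_\Sigma(\delta,W)\to0$ as $\delta\to0$. By uniform continuity at each fixed $W$, this is equivalent to $\bar\omega_\Sigma(\delta)\to0$.

For integrable $f$ and $0<\delta\le1$, the bound of Ref. [4] is the first inequality in

$$\omega_S(\delta,W)\le B(\delta,W)=\frac{Wg(\delta/W)}{T_W-g(1)}\le C_0\,\frac{g(\delta/W)}{g(1/W)},\qquad C_0=\frac{T_2}{T_2-g(1)}.\tag{4}$$

It follows from $|g(x)-g(y)|\le g(|x-y|)$ and Jensen's inequality.

We say that $\Sigma$ *generates* $f$ if, for every observable $Q$, each normalized distribution $p_i=f(\alpha+\beta Q_i)$ maximizes $\Sigma$ among the distributions with the same expectation value of $Q$. The maximizer need not be unique. Every strictly positive $p$ is of this form, with $Q_i=h(p_i)$. For such a $p$ and any distribution $r$, let us write

$$p\rightsquigarrow r\quad\Longleftrightarrow\quad\sum_{i=1}^W h(p_i)(r_i-p_i)=0.\tag{5}$$

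Then $\Sigma$ generates $f$ precisely when $p\rightsquigarrow r$ implies $\Sigma[r]\le\Sigma[p]$. By concavity, $S$ generates $f$. So does every entropy that is a nondecreasing function of $S$ for each $W$.

We say that $\Sigma$ *weakly generates* $f$ if there are nonnegative numbers $\eta_W\to0$ such that

$$\Sigma[r]\le\Sigma[p]+\eta_W\Sigma_{\max}\tag{6}$$

whenever $p\rightsquigarrow r$ and the $p_i$ take at most three distinct values. A stable entropy has this property as soon as its constrained maximizers for three-valued observables approach the prescribed ones in the norm $\|\cdot\|_1$, uniformly in the constraint, as $W\to\infty$. Two values would not be enough to restrict $f$, since the Shannon entropy would then qualify for every $f$.

# III. NECESSITY OF THE STABILITY CRITERION

In this section $f$ need not be integrable. Consider the condition

$$K\equiv\sup_{0<x\le1/2}\frac{g(x)}{xh(x)}<\infty.\tag{7}$$

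By Eq. (1), it says that $\int_t^{t_{\max}}f=O(tf(t))$ as $t\to t_{\max}$. Clearly $K\ge1$. If Eq. (7) holds, integration of $g'/g\ge1/(Kx)$ gives

$$g(\lambda x)\le\lambda^{1/K}g(x)\qquad(0<\lambda\le1,\ 0<x\le1/2).\tag{8}$$

Hence $B(\delta,W)\le C_0\delta^{1/K}$, and $S$ is stable.

Suppose now that Eq. (7) fails. We shall join a neighborhood of $u_1$ to a neighborhood of $u_W$ by a bounded number of steps of the form (5), for arbitrarily large $W$.

We first claim that for every $L>1$ there is an integer $n$ such that

$$\sum_{k=0}^{n-1}2^{-k}h(2^{-k}z)>L\,h(z)\qquad\text{for arbitrarily small }z>0.\tag{9}$$

The argument is of a kind familiar in the theory of regular variation [9]. Choose $n$ with $L(1-1/L)^{n-1}\le1/2$, and suppose that the inequality in Eq. (9) fails for all $z\le z_0$. For such a $z$, put $b_k=2^{-k}h(2^{-k}z)$ and $R_j=\sum_{k=j}^{n-1}b_k$. Failure at $2^{-j}z$ gives $R_j\le Lb_j$, and therefore $R_{j+1}\le(1-1/L)R_j$. Thus
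$$b_{n-1}=R_{n-1}\le(1-1/L)^{n-1}Lb_0\le b_0/2.$$
Replacing $z$ by $2^{-j}z$, we obtain $b_{j+n-1}\le b_j/2$ for all $j\ge0$. Since $h$ decreases,
$$g(z)\le z\sum_{k\ge0}b_k\le2zR_0\le2Lzh(z).$$
This implies Eq. (7), a contradiction, and the claim is proved.

Fix $0<a<1/4$, take $L=4/a^2$, and let $n$ and a sufficiently small $z$ be as in Eq. (9). Put
$$W=\lfloor a/z\rfloor,\qquad m=\lceil aW\rceil,\qquad l=W-m-1.$$
Then $a/2\le Wz\le a$, $mz\ge a^2/2$, and $l\ge1$. For $0<y\le z\le x\le1/W$, define

$$P(x,y)=(w,\underbrace{x,\dots,x}_{l},\underbrace{y,\dots,y}_{m}),\qquad w=1-lx-my>1/W.\tag{10}$$

The relation $P(x,y)\rightsquigarrow P(x',y')$ reads

$$l(x'-x)=m(y-y')\,\frac{h(y)-h(w)}{h(x)-h(w)}.\tag{11}$$

Since $h(y)\ge h(z)\ge h(x)>h(w)>0$, the quotient on the right is at least $h(y)/h(z)$.

Start from $x=y=z$. At each step take $y'=y/2$ and determine $x'$ from Eq. (11). If this would give $x'\ge1/W$, take instead the value $y'\in[y/2,y)$ for which $x'=1/W$, and stop. The process stops within $n$ steps. Otherwise $lx$, which is less than $1$, would have increased by at least
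$$\frac{mz}{2h(z)}\sum_{k=0}^{n-1}2^{-k}h(2^{-k}z)>\frac{mzL}{2}\ge1.$$

The first distribution of the chain is within $2Wz\le2a$ of $u_1$. The last is within $2m/W\le3a$ of $u_W$. If $\Sigma$ weakly generates $f$, Eq. (6) therefore gives

$$1\le2\,\omega_\Sigma(3a,W)+n\eta_W.\tag{12}$$

Here $n$ is fixed, while $W$ can be taken arbitrarily large. So $\bar\omega_\Sigma(3a)\ge1/2$. Together with Eqs. (4) and (8), this proves our first result.

**Theorem 1.** *For $f$ as in Sec. II, the following are equivalent.*

*(a) $\int_t^{t_{\max}}f=O(tf(t))$ as $t\to t_{\max}$.*

*(b) $f$ is integrable and $\lim_{\delta\to0}\limsup_{W\to\infty}B(\delta,W)=0$.*

*(c) $f$ is integrable and $S$ is stable.*

*(d) Some stable entropy weakly generates $f$.*

*If these conditions fail, every entropy that weakly generates $f$ has $\bar\omega_\Sigma(\delta)\ge1/2$ for all $\delta>0$.*

Statement (b) is the criterion of Ref. [4], with an upper limit in place of the limit in $W$.

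# IV. LOWER BOUND FOR FINITE SYSTEMS

From now on $f$ is integrable, $\Sigma$ generates $f$, and $W\ge3$.

## 1. Reduction to one variable

We first show that $\Sigma$ is a function of $T$ on the region where $p_1$ is the largest probability. The polygonal construction used for this is borrowed from the theory of revealed preference, where it recovers a utility function from its maximizers [10].

Let $U$ be the set of distributions with $p_1>p_i>0$ for all $i>1$, and let $d=(1,-1,0,\dots,0)$. Take a closed ball $N\subset U$. On $N$, the functions $h(p_i)$ are bounded and uniformly continuous, and the derivative $h(p_1)-h(p_2)$ of $T$ along $d$ is bounded away from zero. Let $p$ and $r$ be near the center of $N$, with $T[p]=T[r]$. Define
$$p^{(0)}=p,\qquad p^{(k+1)}=p^{(k)}+\frac{r-p}{n}+\lambda_kd\qquad(0\le k<n),$$
where $\lambda_k$ is determined by $p^{(k)}\rightsquigarrow p^{(k+1)}$.

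While $p^{(k)}\in N$, we have $|\lambda_k|\le C\|r-p\|_1/n$, with $C$ depending only on $N$ and $f$. Thus the chain stays in $N$ for every $n$ if $p$ and $r$ are close enough to the center. By Eq. (5), each step changes $T$ by $o(1/n)$, uniformly in $k$. The endpoint is therefore of the form $r+\mu_nd$ with $T[r+\mu_nd]\to T[r]$, which forces $\mu_n\to0$. Since $\Sigma$ does not increase along the chain, continuity gives $\Sigma[r]\le\Sigma[p]$. Exchanging $p$ and $r$, we see that $\Sigma$ is locally constant on each level set of $T$ in $U$.

These level sets are connected. Indeed, $U$ is the union of the open segments from $u_W$ to the points $r$ with $\min_ir_i=0$ and $r_1>r_i$ for $i>1$. Along each segment $T$ decreases strictly. The level set $T=X$ is thus a continuous image of the set of those $r$ for which $T[r]<X$. That set is star-shaped about $u_1$, because moving probability to the largest entry decreases $T$.

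It follows that $\Sigma=G_W(T)$ on $U$ for some function $G_W$. Restriction to the segment from $u_1$ to $u_W$ shows that $G_W$ is continuous on $[T_1,T_W]$. The identity then extends to the closure of $U$.

Since $W\ge3$, the set $\{r:p\rightsquigarrow r\}$ contains a segment through any given $p\in U$. By strict concavity, $T$ takes on this segment all values slightly below $T[p]$. Hence $G_W(X')\le G_W(X)$ for every interior $X$ and all $X'$ slightly below $X$. A continuous function with this property is nondecreasing.

Let us put
$$\sigma[p]=T[p]/T_W,\qquad F_W(s)=G_W(sT_W)/\Sigma_{\max},$$
and extend $F_W$ by $0$ for $s\le\sigma[u_1]$ and by $1$ for $s\ge1$. Sorting two distributions in decreasing order preserves $T$ and does not increase their distance. Therefore, for all $p$ and $p'$,

$$|F_W(\sigma[p'])-F_W(\sigma[p])|\le\omega_\Sigma(\|p-p'\|_1,W).\tag{13}$$

We shall apply this to the following perturbation. Suppose that $p$ vanishes on $k$ states. Let $p'$ equal $\varepsilon/k$ on those states and $(1-\varepsilon)p$ elsewhere. By concavity of $g$,

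$$\|p-p'\|_1=2\varepsilon,\qquad \sigma[p']\ge\sigma[p]-\varepsilon+\frac{k\,g(\varepsilon/k)}{T_W}.\tag{14}$$

## 2. Optimality of the continuity bound

Assume Eq. (7), and let $0<\delta\le1$. Put
$$\varepsilon=\frac\delta2,\qquad\omega=\omega_\Sigma(\delta,W),\qquad B_0=\frac{g(\varepsilon/W)}{g(1/W)},\qquad k_0=\min\left\{\left\lceil\frac{2W\varepsilon}{B_0}\right\rceil,\,W-1\right\},$$
and let $s_0=\sigma[u_{W-k_0}]$. The segment from $u_{W-k_0}$ to $u_W$ has length $2k_0/W$. Dividing it into pieces of length at most $\delta$, we obtain

$$1-F_W(s_0)\le\left(\frac2{B_0}+\frac1{W\varepsilon}+1\right)\omega.\tag{15}$$

Next we show that

$$F_W(s_0)\le4K\omega/B_0.\tag{16}$$

If $k_0=W-1$, the left side is zero, so we may assume $k_0\ge2W\varepsilon/B_0$. Given $s\in[\sigma[u_1],s_0]$, let $k$ be the largest integer below $W$ with $\sigma[u_{W-k}]\ge s$. Then $k\ge k_0$. Since $\sigma[u_m]\ge m/W$, maximality of $k$ also gives $1-s\le(k+1)/W\le2k/W$.

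Some $p$ on the segment from $u_1$ to $u_{W-k}$ has $\sigma[p]=s$, and it vanishes on $k$ states. By Eq. (8),
$$\frac{k\,g(\varepsilon/k)}{T_W}\ge\left(\frac kW\right)^{1-1/K}B_0\ge2\varepsilon.$$
The value $s'=\sigma[p']\le1$ in Eq. (14) therefore satisfies
$$s'-s\ge\frac{B_0}2\left(\frac kW\right)^{1-1/K}\ge\frac{B_0}{4}(1-s)^{1-1/K}.$$
By concavity of $x^{1/K}$,
$$(1-s')^{1/K}\le(1-s)^{1/K}-\frac{B_0}{4K}.$$
Starting from $\sigma[u_1]$, we thus pass $s_0$ in at most $4K/B_0$ steps. Each step raises $F_W$ by at most $\omega$, and Eq. (16) follows.

Adding Eqs. (15) and (16), and using $K\ge1$ and $B/(2C_0)\le B_0\le1$, we find

$$\frac1{\omega_\Sigma(\delta,W)}\le\frac{14KC_0}{B(\delta,W)}+\frac{2}{W\delta}.\tag{17}$$

The last term is of the correct order for regular $f$. To see this, suppose that $h$ is continuously differentiable on $(0,1/2]$ and that, for some $M$,

$$|h'(x)|\le M|h'(y)|\qquad(0<x,y\le1/2,\ \ 1/3\le x/y\le3).\tag{18}$$

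We have $T_W-T[p]=\sum_i\psi(p_i)$, where $\psi(x)=\int_{1/W}^xdy\,[h(1/W)-h(y)]\ge0$. Let $J=[1/(2W),3/(2W)]$ and $\lambda=\min_J|h'|>0$. Then $\psi\ge\lambda/(8W^2)$ outside $J$, while $|\psi'|\le M\lambda/(2W)$ on $J$. The entropy
$$\max\left\{0,\ 1-8W^2\lambda^{-1}(T_W-T[p])\right\}$$
generates $f$ and vanishes unless all $p_i\in J$. Its modulus is therefore at most $4MW\delta$. We have arrived at our second result.

**Theorem 2.** *Assume Eq. (7). Every entropy generating $f$ satisfies Eq. (17) for all $W\ge3$ and $0<\delta\le1$. If Eq. (18) also holds, the infimum of $\omega_\Sigma(\delta,W)$ over these entropies lies between two positive multiples of $\min\{B(\delta,W),W\delta\}$, with factors depending only on $f$.*

In particular, for $\delta\ge C_0/W$, no entropy generating $f$ improves on the bound of Ref. [4] by more than a constant factor.

# V. BEST CONSTANTS FOR POWER-LAW TAILS

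We now determine the asymptotic value of that factor for power laws. Assume that $t_{\max}=\infty$ and that, for some $0<\kappa<1$,

$$\lim_{t\to\infty}\frac{f(\lambda t)}{f(t)}=\lambda^{-1/\kappa}\qquad(\lambda>0).\tag{19}$$

Put $\theta=1-\kappa$. By the inversion and integration theorems for regularly varying functions [9], $g(\lambda x)/g(x)\to\lambda^\theta$ as $x\to0$. Thus the increasing functions $\phi_W(y)=g(y/W)/g(1/W)$ converge to $y^\theta$, uniformly on bounded intervals. Also, $T_W\to\infty$ and $T_{W+1}/T_W\to1$.

We define

$$c(\Sigma)=\liminf_{\varepsilon\to0}\frac{\bar\omega_\Sigma(2\varepsilon)}{\varepsilon^{\theta}},\qquad c^+(\Sigma)=\limsup_{\varepsilon\to0}\frac{\bar\omega_\Sigma(2\varepsilon)}{\varepsilon^{\theta}}.\tag{20}$$

Equation (4) gives $c^+(S)\le2^\theta$. The exact result of Ref. [8], which we use only for comparison, is

$$\omega_S(2\varepsilon,W)=\frac{g(1-\varepsilon)+(W-1)\,g\big(\varepsilon/(W-1)\big)-g(1)}{T_W-g(1)}\qquad(\varepsilon<1-1/W).\tag{21}$$

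It gives $c(S)=c^+(S)=1$.

The calculation below rests on the function

$$\rho(s)=(1-s^{1/\kappa})^\kappa,\qquad\int_0^1\frac{ds}{\rho(s)}=\kappa\int_0^1d\xi\,\xi^{\kappa-1}(1-\xi)^{-\kappa}=\frac{\pi\kappa}{\sin\pi\kappa}.\tag{22}$$

We shall see that $\rho(s)\varepsilon^\theta$ is, to leading order, the largest increase of $\sigma$ that a perturbation of size $2\varepsilon$ can produce from the level $s$.

## 1. Arbitrary entropies

Let $\Sigma$ generate $f$, with $c=c(\Sigma)<\infty$. Put
$$\Delta(a,b)=\limsup_{W\to\infty}\,[F_W(b)-F_W(a)].$$
This quantity increases with the interval $[a,b]$ and is subadditive under subdivision. We show that

$$\Delta(a,b)\le c\int_a^b\frac{ds}{\rho(s)}\qquad(0\le a<b\le1).\tag{23}$$

Fix $0<s<1$ and a small $\varepsilon>0$. Choose $\xi>0$ with $s-\varepsilon/2<\xi^\kappa<s$, and take $p=u_m$ with $m=\lfloor\xi W\rfloor$. Then $\sigma[p]\to\xi^\kappa$. With $k=W-m$, the last term of Eq. (14) tends to $(1-\xi)^\kappa\varepsilon^\theta\ge\rho(s)\varepsilon^\theta$. Equation (13) therefore gives
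$$\Delta\big(s,\ s+\rho(s)\varepsilon^\theta-2\varepsilon\big)\le\bar\omega_\Sigma(2\varepsilon).$$
The same holds for $s=0$, with $p=u_1$.

If $b<1$, then $[a,b]$ is covered by $\lceil(b-a)/(\rho(b)\varepsilon^\theta-2\varepsilon)\rceil$ such intervals. Letting $\varepsilon\to0$ along a sequence that realizes $c$, we obtain $\Delta(a,b)\le c(b-a)/\rho(b)$. Subdivision then gives Eq. (23) for $b<1$.

To include $b=1$, compare $u_W$ with $u_m$ for $m=\lceil(1-\varepsilon)W\rceil$. This shows that $\Delta(b',1)\le\bar\omega_\Sigma(2\varepsilon)$ whenever $(1-\varepsilon)^\kappa<b'<1$. The right side tends to zero with $\varepsilon$, since $c<\infty$. So Eq. (23) holds in all cases.

Since $\Delta(0,1)=1$, Eqs. (22) and (23) yield

$$c(\Sigma)\ge c_1\equiv\frac{\sin\pi\kappa}{\pi\kappa}.\tag{24}$$

For the converse, let $F$ be a strictly increasing, continuously differentiable function on $[0,1]$, with $F(0)=0$ and $F(1)=1$. The entropy $\Sigma_F[p]=F(\sigma[p])-F(\sigma[u_1])$ generates $f$, and its maximum tends to $1$. We claim that

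$$c^+(\Sigma_F)\le\max_{0\le s\le1}F'(s)\rho(s).\tag{25}$$

Write $y_i=Wp_i$, so that the $y_i$ have mean $1$ and $\sigma[p]=W^{-1}\sum_i\phi_W(y_i)$. Let $\tilde\sigma[p]=W^{-1}\sum_iy_i^\theta\in[0,1]$. By concavity, the terms with $y_i>R$ contribute at most $\phi_W(R)/R$ to $\sigma$ and at most $R^{-\kappa}$ to $\tilde\sigma$. Letting $W\to\infty$ and then $R\to\infty$, we see that $\sigma-\tilde\sigma\to0$ uniformly in $p$. We may therefore replace $\sigma$ by $\tilde\sigma$ in computing $\bar\omega$.

Let $\|p-p'\|_1\le2\varepsilon$ and $s=\tilde\sigma[p]\le s'=\tilde\sigma[p']$. Let $\zeta$ be the fraction of states with $y_i\le\sqrt\varepsilon$. Hölder's inequality gives $s\le\varepsilon^{\theta/2}+(1-\zeta)^\kappa$, and hence
$$\zeta^\kappa\le\rho\big(\max\{0,s-\varepsilon^{\theta/2}\}\big).$$
The numbers $d_i=W\max\{0,p_i'-p_i\}$ have mean at most $\varepsilon$. The difference $(y_i+d_i)^\theta-y_i^\theta$ is at most $d_i^\theta$ on the states just counted, and at most $\varepsilon^{-\kappa/2}d_i$ on the others. A second use of Hölder's inequality gives
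$$s'-s\le\zeta^\kappa\varepsilon^\theta+\varepsilon^{1-\kappa/2}\le[\rho(s)+o(1)]\,\varepsilon^\theta\qquad(\varepsilon\to0),$$
uniformly in $W$, $p$, and $p'$. Equation (25) now follows from uniform continuity of $F'$.

Finally, take $F'$ proportional to $\min\{1/\rho,R\}$. As $R\to\infty$, the right side of Eq. (25) tends to $c_1$. So the constant in Eq. (24) cannot be increased.

## 2. Expansible entropies

The entropies just constructed depend explicitly on $W$. Suppose now that $\Sigma$ is expansible, again with $c=c(\Sigma)<\infty$. The functions $G_W$ are then restrictions of a single nondecreasing function $G$, which we set equal to zero on $[0,g(1)]$. Thus $F_W(s)=G(sT_W)/G(T_W)$ for $0\le s\le1$.

Let $0\le a<b<1$ and $\lambda>c\int_a^bds/\rho(s)$. For large $X$, choose $W$ with $T_W\le X<T_{W+1}$, and apply Eq. (23) with $b$ slightly enlarged. This gives

$$G(bX)-G(aX)\le\lambda G(X)\qquad\text{for all large }X.\tag{26}$$

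Taking $a=0$ and $b$ small, we get $G(bX)\le G(X)/2$, so $G$ grows at least like a positive power. Equation (23) with $b=1$ and $a$ near $1$ gives $G(T_W)\le2G(aT_W)$ for large $W$. Hence $G(X)\le2G(\sqrt a\,X)$ for large $X$, and $G$ grows at most like a power. Consequently
$$\nu=\inf\left\{z:\ \int_0^\infty dX\,G(X)X^{-z-1}<\infty\right\}$$
is positive and finite.

Take $0<z<\nu<z'$, and put $I(R)=\int_0^RdX\,G(X)X^{-z-1}$. Then $I(R)\to\infty$ and $I(R)=O(R^{z'-z})$. The second property implies
$$\liminf_{R\to\infty}\frac{I(R)}{I(bR)}\le b^{z-z'},$$
since otherwise $I$ would grow too fast along $R=b^{-j}$. For $0<a<b<1$, multiply Eq. (26) by $X^{-z-1}$ and integrate. This gives
$$(b^z-a^z)\,I(bR)\le b^zI(bR)-a^zI(aR)\le\lambda I(R)+O(1).$$
Therefore $b^z-a^z\le\lambda b^{z-z'}$. Letting $z$ and $z'$ tend to $\nu$, and $\lambda$ to its lower limit, we obtain $b^\nu-a^\nu\le c\int_a^bds/\rho(s)$. Thus

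$$c(\Sigma)\ge\Phi(\nu)\equiv\sup_{0<s<1}\nu s^{\nu-1}\rho(s).\tag{27}$$

The supremum is infinite for $\nu<1$ and equals $1$ for $\nu=1$. For $\nu>1$, the substitution $s=\xi^\kappa$ gives
$$\Phi(\nu)=\nu\left[\frac{(\nu-1)^{\nu-1}}{\nu^\nu}\right]^\kappa,\qquad\frac{d\ln\Phi}{d\nu}=\frac1\nu+\kappa\ln\left(1-\frac1\nu\right).$$
The function $x+\kappa\ln(1-x)$ vanishes at $x=0$, increases up to $x=\theta$, and then decreases to $-\infty$. It has a unique zero $v$ in $(0,1)$, and $v>\theta$. Hence $\Phi$ has its unique minimum at $\nu=1/v$, with

$$1-v=e^{-v/\kappa},\qquad c_2\equiv\Phi(1/v)=v^{\kappa-1}e^{v-1}<\Phi(1)=1.\tag{28}$$

Integrating $v^{-1}s^{1/v-1}\le c_2/\rho(s)$, which is strict near $s=0$, shows also that $c_1<c_2$.

Now consider

$$S^*[p]=\left[\sum_{i=1}^Wg(p_i)\right]^{1/v}-g(1)^{1/v}.\tag{29}$$

This entropy is expansible. For each $W$ it is a positive multiple of $\Sigma_F$ with $F(s)=s^{1/v}$, so Eq. (25) gives $c^+(S^*)\le c_2$.

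It is also concave if $t^{1/\kappa}f(t)$ is nondecreasing. In that case $x^\kappa h(x)$ is nonincreasing, and so is
$$\frac{g(x)}{x^\theta}=\int_0^1dy\,y^{-\kappa}(xy)^\kappa h(xy).$$
Hence the derivative $(g^{1/\theta})'=\theta^{-1}[g(x)/x^\theta]^{\kappa/\theta}\,x^\kappa h(x)$ is nonincreasing, and $g^{1/\theta}$ is concave. The function $(\sum_ix_i^\theta)^{1/\theta}$ is concave and increasing in each nonnegative variable, so $T^{1/\theta}$ is concave in $p$. Since $\theta/v<1$, the same is true of $T^{1/v}$. This completes the proof of our third result.

**Theorem 3.** *Assume Eq. (19), with $0<\kappa<1$.*

*(i) Every entropy generating $f$ has $c(\Sigma)\ge c_1=\sin(\pi\kappa)/(\pi\kappa)$. There are such entropies with $c^+(\Sigma)$ arbitrarily close to $c_1$.*

*(ii) Every expansible entropy generating $f$ has $c(\Sigma)\ge c_2$, where $c_2$ is given by Eq. (28) and $c_1<c_2<1$. The expansible entropy $S^*$ generates $f$ and has $c(S^*)=c^+(S^*)=c_2$. It is concave if $t^{1/\kappa}f(t)$ is nondecreasing.*

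# VI. EXAMPLES

We first return to the three examples of Ref. [4]. In each of them Eq. (18) is checked by differentiating $h$, so both parts of Theorem 2 apply. We then give distributions that admit no stable entropy.

## 1. Stretched-exponential distribution

For $f(t)=\exp(-t^\gamma)$, we have $g(x)\sim x(-\ln x)^{1/\gamma}$, and Eq. (21) gives $\bar\omega_S(\delta)=\delta/2$. Subdividing the segment from $u_1$ to $u_W$ shows that every entropy has $\omega_\Sigma(\delta,W)\ge1/\lceil2/\delta\rceil$. Here the trace-form entropy is already optimal to leading order in $\delta$.

## 2. $\kappa$-distribution

For $f(t)=(\sqrt{1+\kappa^2t^2}+\kappa t)^{-1/\kappa}$ [11], the product $t^{1/\kappa}f(t)$ increases to a positive limit. By Theorem 3, the exponent $1-\kappa$ found in Ref. [4] cannot be improved by any entropy generating $f$. The constant can be improved. The entropy

$$S^*[p]=\left[\frac1{2\kappa}\sum_{i=1}^W\left(\frac{p_i^{1-\kappa}}{1-\kappa}-\frac{p_i^{1+\kappa}}{1+\kappa}\right)\right]^{1/v}-(1-\kappa^2)^{-1/v}\tag{30}$$

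is concave, has the same maximizers as the $\kappa$-entropy of Ref. [4], and is optimal among expansible entropies. For $\kappa=1/2$, we have $1/v\approx1.255$, and the coefficients of $(\delta/2)^{1/2}$ are as follows.

| | Coefficient |
|---|---|
| Bound of Ref. [4] | $\sqrt2\approx1.414$ |
| Exact value for the $\kappa$-entropy, from Ref. [8] | $1$ |
| Minimum over expansible entropies | $c_2\approx0.914$ |
| Infimum over all entropies | $2/\pi\approx0.637$ |

For $\kappa=0.9$, the two optimal constants are $c_2\approx0.53$ and $c_1\approx0.11$.

## 3. Quantum-group distribution

For the quantum-group entropy [12] with $0<q<1$, the function $h(x)$ is asymptotically proportional to $x^{q-1}$. Theorem 3 applies with $\kappa=1-q$. The exponent $q$ of Ref. [4] is thus optimal, and the infimum of the constants is $\sin(\pi q)/[\pi(1-q)]$.

The same values hold for the distribution generated by the Tsallis entropy of index $q$. For it, the proof of Eq. (25) applies directly to $(\sum_ip_i^q)^{1/v}-1$, which is therefore also optimal among expansible entropies. This is a member of the Sharma-Mittal family [13], whose stability was studied in Ref. [14].

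## 4. Distributions without a stable entropy

The Zipf-Mandelbrot law $f(t)=(1+t)^{-\mu}$ satisfies Eq. (7) if and only if $\mu>1$. Zipf's case $\mu=1$ is generated by the geometric mean $(\prod_ip_i)^{1/W}$, but by Theorem 1 it is not even weakly generated by a stable entropy.

Rapid decay does not remove the obstruction. Let $\tau_k=2^{4^k}$, and consider the mixture of Boltzmann factors

$$f(t)=\frac1Z\sum_{k\ge1}\exp\left(-\tau_k-\frac t{\tau_k^4}\right),\qquad Z=\sum_{k\ge1}e^{-\tau_k},\tag{31}$$

which is of the type used in superstatistics [15]. Since $\max\{\tau,t/\tau^4\}\ge t^{1/5}$, there is a constant $C$ such that
$$e^{-t}\le f(t)\le C\exp(-t^{1/5}/2).$$
At $t=\tau_k^2$, the relation $\tau_{k-1}^4=\tau_k$ gives $tf(t)=O(\tau_k^2e^{-\tau_k})$. The $k$th term alone contributes at least $Z^{-1}\tau_k^4e^{-\tau_k-1}$ to the tail integral, so Eq. (7) fails. Thus $f$ lies between an exponential and a stretched exponential, yet no stable entropy weakly generates it.

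# VII. CONCLUDING REMARKS

We have shown that the criterion of Ref. [4], although derived for one functional, decides whether a distribution has any stable entropy at all. When it does, the bound of Ref. [4] has the best possible order, apart from the finite-size term in Eq. (17). For integrable power-law tails, we have found the best asymptotic constants with and without expansibility.

The improvement comes from the shape of $\rho$. For a power law, the trace-form entropy is most sensitive near the ordered states, where almost all states are empty. A convex function of it moves part of the variation toward equiprobability, where the sensitivity is smaller. This is why the gain is not seen among the concave functions of $S$ treated in Ref. [8]. Being an increasing function of $S$, the entropy $S^*$ satisfies every H-theorem that $S$ does.

Two restrictions should be kept in mind. Theorems 2 and 3 assume exact generation, whereas Theorem 1 needs only weak generation. All three concern the ordinary expectation value of the quantity $Q$ appearing in $f(\alpha+\beta Q_i)$. They do not exclude derivations that change the constraint, such as that of Zipf's law from the Shannon entropy and a logarithmic moment [16].
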